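# Iteration Exponents of Modified Benders Decomposition Under Affine Decision Dependent Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**—The modified Benders decomposition of Zhang et al. solves two-stage robust optimization (RO) problems with decision-dependent uncertainty, but its iteration bound is a vertex count that ignores the tolerance $\varepsilon$. This paper studies the worst-case dependence on $\varepsilon$ for a fixed number $n$ of here-and-now decisions and $d$ of uncertain parameters, with no limit on the number of constraints. We assume that the polyhedral uncertainty set has an affine right-hand side and is nonempty and uniformly bounded around the decision box, and that the costs are finite, convex and uniformly Lipschitz there. For $d\le (n+5)/2$, the worst-case number of iterations is proved to be $\varepsilon^{-\mu+o(1)}$ with

$$\mu=\frac n2+\frac{(n+1)(d-1)}{2(n+3)}.$$

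The exponent is also determined for $n\le2$ and for $d\ge 2n+1$, and is bounded from both sides otherwise. The lower bounds hold for every choice of dual multipliers, including Pareto cuts. The proofs connect the algorithm with incidences between points and hyperplanes.

**Index Terms**—Benders decomposition, decision-dependent uncertainty, incidence geometry, iteration complexity, robust optimization (RO).

## I. INTRODUCTION

### A. Background

Decisions often change the uncertainty that they must withstand. A reinforced road is less exposed to failure, and a larger reserve offer admits larger deployment requests. Such decision-dependent uncertainties (DDUs) invalidate cuts built from a fixed scenario, since the scenario may disappear when the decision moves.

Zhang et al. [1] resolved this difficulty for two-stage RO. Each of their cuts fixes a dual multiplier of the second stage and lets the scenario follow the decision. They bounded the number of iterations by the number of dual vertices, and suggested Pareto cuts and primal cuts as ways to accelerate the method.

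The algorithm, however, stops at a tolerance $\varepsilon$. We ask how many iterations this takes, and how many could be saved by choosing the cuts better.

### B. Literature Review

The relevant iteration bounds are of two kinds.

1) *Combinatorial Bounds:* Besides [1], Zeng and Wang [2] analyze variants of column-and-constraint generation (C&CG) under DDUs. By their combinatorial iteration bounds, DDUs are no more demanding than decision-independent uncertainties (DIUs). Hardness results such as [3], [4] let the dimensions grow and do not give rates in $\varepsilon$.

2) *Tolerance-Dependent Bounds:* A Lipschitz packing argument gives $O(\varepsilon^{-n})$ iterations for cutting-plane methods [5], [6]. Pirani [7] obtains $O(\varepsilon^{-k/2})$ for difference-of-convex programs whose smooth convex part has curvature in $k$ dimensions, and shows this to be sharp for uniform approximation. Such square-root exponents go back to the approximation of convex bodies [8]. Under DDUs these arguments suggest the exponents $n$ and $(n+d)/2$. We know of no earlier matching bounds in $\varepsilon$ for the cuts of [1].

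The closest geometric work concerns points in the unit square, each carrying a line that stays at distance $\delta$ from the other points. Cohen, Pohoata and Zakharov [9] proved that there are at most $\delta^{-3/2-o(1)}$ such points, and Pohoata [10] showed that this exponent is sharp. We use ideas from both papers and prove the variants that we need.

### C. Contribution and Organization

Under the affine dependence and regularity conditions of Section II, this paper makes two contributions.

1) *Lower Bounds for All Cut Selections:* We construct instances on which every collection of the cuts of [1] that certifies accuracy $\varepsilon$ is large. For $d\ge2$, the exponent strictly exceeds the value $n/2$ that suffices under DIUs.

2) *Upper Bounds for the Original Algorithm:* We show that the algorithm of [1] attains the same exponent if $d\le(n+5)/2$, $n\le 2$, or $d\ge2n+1$. In these cases no rule for selecting dual multipliers improves its worst-case exponent.

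Section II formulates the problem, Section III states the results, and Section IV constructs the hard instances. Section V concludes. The upper bound is proved in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean norm or the cardinality of a set, $\mathbb B_n$ is the unit ball of $\mathbb R^n$, $[n]=\{1,\dots,n\}$, and $t_+=\max\{t,0\}$. We put $m=n-1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$, $d$ and, where it appears, $\eta$. Auxiliary symbols are local to the section or proof that introduces them.

## II. PROBLEM FORMULATION

### A. Two-Stage RO With Affine DDU

We consider the model of [1] with an affine right-hand side:

$$v^*=\min_{x\in X}\ f(x)+S(x),\qquad S(x)=\max_{w\in W(x)}Q(x,w)\tag{1a}$$

$$W(x)=\{w\in\mathbb R^d: Gw\le g+Hx\}\tag{1b}$$

$$Q(x,w)=\min\{c^Ty: Ax+By+Cw\le b,\ y\ge0\}.\tag{1c}$$

*Assumption 1:* Let $X^+=[-1,2]^n$.

1) $X\subseteq[0,1]^n$ is nonempty and compact, and $f$ is convex and 1-Lipschitz on $X^+$.
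2) $\emptyset\ne W(x)\subseteq\mathbb B_d$ for all $x\in X^+$.
3) $Q$ is finite and 1-Lipschitz on an open convex set containing $\{(x,w):x\in X^+,\ w\in W(x)\}$.

*Remark 1 (Scope):* The set $X$ may include discrete restrictions. Other fixed radii and Lipschitz constants reduce to these by rescaling $w$ and the costs, which changes $\varepsilon$ by a constant factor. By item 3), feasibility cuts never occur.

### B. Modified Benders Decomposition

For $u\in U=\{u:B^Tu\le c,\ u\le0\}$, define

$$\ell_u(x,w)=u^T(b-Ax-Cw),\qquad \varphi_u(x)=\max_{w\in W(x)}\ell_u(x,w).$$

The optimality cut of [1] is $\alpha\ge\varphi_u(x)$. Let $0<\varepsilon<1$ and $-M\le\min_XS-1$.

**Algorithm 1** ([1]). For $k=1,2,\dots$:

1. Minimize $f(x)+\max\{-M,\max_{j<k}\varphi_{u_j}(x)\}$ over $X$. Denote a minimizer by $x_k$ and the value by $LB_k$.
2. Find $(w_k,u_k)$ maximizing $\ell_u(x_k,w)$ over $W(x_k)\times U$. Set $UB_k=f(x_k)+S(x_k)$.
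3. Stop if $UB_k-LB_k<\varepsilon$.

By duality, $LB_k\le v^*\le UB_k$. We call a finite set $U'\subseteq U$ an *$\varepsilon$-certificate* if

$$f(x)+\max_{u\in U'}\varphi_u(x)\ge v^*-\varepsilon\qquad\forall x\in X.$$

Any method that proves $\varepsilon$-optimality with these cuts must produce such a set.

## III. ITERATION EXPONENTS

For $n,d\ge1$, define

$$\mu_0=\frac n2+\frac{(n+1)(d-1)}{2(n+3)},$$

$$\mu^-=\min\Big\{\mu_0,\ \frac{4n+d-1}6,\ n\Big\},\qquad \mu^+=\min\Big\{\mu_0,\ \frac n2+\frac{(n-1)(d-1)+2}{2(n+1)},\ n\Big\}.$$

**Theorem 1:** Fix $n,d$ and $\eta>0$. For every sufficiently small $\varepsilon$, there is an instance of (1) satisfying Assumption 1 on which every $\varepsilon$-certificate has at least $\varepsilon^{-\mu^-+\eta}$ elements. Algorithm 1 needs at least that many iterations on it. The instance has $X=[0,1]^n$, $f=0$, and a single bounded wait-and-see variable.

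**Theorem 2:** Fix $n,d$ and $\eta>0$. On every instance of (1) satisfying Assumption 1, Algorithm 1 stops within $O(\varepsilon^{-\mu^+-\eta})$ iterations, however ties are broken.

Comparing the formulas gives the following.

**Corollary 1:** Under Assumption 1, the worst-case iteration count of Algorithm 1 is $\varepsilon^{-\mu+o(1)}$, where $\mu=\mu_0$ if $d\le(n+5)/2$, $\mu=n$ if $d\ge2n+1$, and $\mu=11/6$ if $(n,d)=(2,4)$. These cases cover all $d$ when $n\le2$.

TABLE I. THE EXPONENT, OR THE INTERVAL $[\mu^-,\mu^+]$

| | $d=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $n=1$ | 1/2 | 3/4 | 1 | 1 | 1 | 1 | 1 |
| $n=2$ | 1 | 13/10 | 8/5 | 11/6 | 2 | 2 | 2 |
| $n=3$ | 3/2 | 11/6 | 13/6 | 5/2 | [8/3, 11/4] | [17/6, 3] | 3 |

Informally, a cut under DDUs may be accurate only on a thin plate of width $\sqrt\varepsilon$ and thickness $\sqrt\varepsilon/t$. Convexity leaves room for about $\varepsilon^{-(n+d-1)/2}/t$ such cuts. Incidence geometry allows about $\varepsilon^{-n/2}t^{(n+1)/2}$ plates that miss each other's centers. Balancing the two counts gives $\mu_0$.

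*Remark 2 (Comparison With DIUs):* If $H=0$, the cuts are affine. Let $a_k$ be the gradient of $\varphi_{u_k}$ plus a subgradient of $f$ at $x_k$. For $j<k$ with $k$ nonterminal,

$$UB_k-\varepsilon\ge LB_k\ge UB_j+a_j^T(x_k-x_j),\qquad UB_j\ge UB_k+a_k^T(x_j-x_k).$$

Hence $(a_k-a_j)^T(x_k-x_j)\ge\varepsilon$, and the bounded points $x_k+a_k$ are $2\sqrt\varepsilon$-separated. Thus $O(\varepsilon^{-n/2})$ iterations suffice. Since $\mu^->n/2$ for $d\ge2$, decision dependence is then strictly more expensive.

*Remark 3 (Pareto Cuts and Primal Cuts):* The two accelerations suggested in [1] behave differently. Pareto cuts [11] select particular elements of $U$, so Theorem 1 applies to them.

A primal cut, as in parametric C&CG [2], also requires $\alpha\ge Q(x,w')$ for some maximizer $w'$ of $\ell_{u_j}(x,\cdot)$ over $W(x)$. Let $\xi_j=-C^Tu_j$, with unit direction $\hat\xi_j$. For $j<k$, such a cut gives

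$$UB_k-LB_k\le\xi_k^T(w_k-w')\le2|\hat\xi_k-\hat\xi_j|.$$

If $\xi_k=0$ and $k\ge2$, the first inequality already closes the gap. Packing the sphere therefore bounds the iterations by $O(\varepsilon^{-(d-1)})$. In the worst case, primal cuts thus beat every selection of dual cuts whenever $\mu^->d-1$, for example when $d=2$ and $n\ge2$.

## IV. CONSTRUCTION OF HARD INSTANCES

### A. From Error Profiles to Instances

The first lemma lets us prescribe the error of each cut as a function of $x$.

**Lemma 1:** Let $Z\subset[0,1]^n$ be finite. Consider finitely many triples $(\rho_i,v_i,\theta_i)$ with $v_i\in[0,1]^n$ and $\theta_i\in[0,1]^{d-1}$, where $\rho_i:\mathbb R^n\to[0,1]$ and $|x|^2+\rho_i(x)$ is convex. Put $\gamma_i(x)=|x-v_i|^2+\rho_i(x)$, and suppose that:

a) $\sup|\rho_i-\rho_j|\le|\theta_i-\theta_j|^2$ for all $i,j$;

b) every $x\in[0,1]^n$ has $\gamma_i(x)<\varepsilon$ for some $i$;

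c) for each $i$, at most one $z\in Z$ has $\gamma_i(z)<6\varepsilon$.

Then there is an instance of the form described in Theorem 1 whose $\varepsilon$-certificates have at least $|Z|/2$ elements. It satisfies Assumption 1 after a rescaling that depends only on $n,d$.

*Proof:* Let $P$ be the convex hull of the points

$$\big(x,\ \theta_j,\ |x|^2+\rho_j(x)+|\theta_j|^2\big),\tag{2}$$

where $j$ is arbitrary and $x$ runs over a fine grid of $X^+$ containing its corners. Set $W(x)=\{w=(\theta,t):(x,\theta,t)\in P\}$. Since $P$ is a polytope, this has the form (1b). Define

$$\ell_i(x,\theta,t)=2v_i^Tx-|v_i|^2+2\theta_i^T\theta-|\theta_i|^2-t.$$

At the point (2), condition a) gives

$$\ell_i=-|x-v_i|^2-|\theta_i-\theta_j|^2-\rho_j(x)\le-\gamma_i(x),$$

with equality for $j=i$. By convexity, $\ell_i\le-\gamma_i$ on $P$. Interpolating between nearby grid points with $j=i$ gives $\max_{W(x)}\ell_i\ge-\gamma_i(x)-\varepsilon$ if the grid is fine enough.

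Choose $K=O(1)$ with $|\ell_i|<K$ on $P$, and let

$$Q(x,w)=\min\{y:\ 0\le y\le2K,\ \ y\ge K+\ell_i(x,w)\ \ \forall i\}.$$

Near $P$, we have $Q=K+\max_i\ell_i$. Hence Assumption 1 holds after rescaling, and b) gives $v^*\ge K-2\varepsilon$.

Every $u\in U$ yields $\ell_u=\sum_i\kappa_i(K+\ell_i)-2K\kappa_0$, with nonnegative multipliers satisfying $\sum_i\kappa_i\le1+\kappa_0$. Since $0\le K+\ell_i\le2K$ on $P$, this function is dominated on $P$ by a convex combination of the $K+\ell_i$. Thus $\varphi_u\le K-\sum_i\bar\kappa_i\gamma_i$ for a probability vector $\bar\kappa$ depending on $u$.

For each $z\in Z$, a certificate contains some $u$ with $\varphi_u(z)\ge K-3\varepsilon$. Its vector $\bar\kappa$ puts mass at least $1/2$ on $\{i:\gamma_i(z)<6\varepsilon\}$. These sets are disjoint by c), so one $u$ serves at most two points. ■

### B. Test Points and Profiles

Let $d\ge2$. Fix positive integers $I,J,E$ with $E/2\le I\le J\le E$ such that

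$$h(j):=\Big(1+\frac m4\Big)\big(j-2(E-J)\big)_++\frac{3m}4\big(j-2(E-I)\big)_+\quad\text{satisfies}\quad h(E)\le\frac{d-1}2E.\tag{3}$$

Let $N$ be an integer, large in terms of $n,d,E$, and put

$$\lambda=N^{-2},\qquad N_0=\lfloor N/(4nE)\rfloor,\qquad T=\lambda^{E-J},\qquad T'=\lambda^{E-I}.$$

Note that $T\ge T'\ge\lambda^{E/2}$.

1) *Test Points:* Consider the numbers $\sum_{j=1}^Ja_j\lambda^j$ with integer digits $0\le a_j\le N^2/2$ for $j\le I$ and $0\le a_j\le N_0$ for $j>I$. Let $D$ consist of those for which $\sum_{j>I}a_j^2$ takes its most frequent value. This is Behrend's sphere restriction [12], and it plays the role of the trace condition in [10]. The sum takes at most $N^2$ values, so $|D|\ge N^{I+J-3}$. Set

$$Z=D^m\times(\lambda^J\mathbb Z\cap[0,1]),\qquad |Z|\ge N^{(n-1)I+(n+1)J-3m}.\tag{4}$$

2) *Profiles:* Write $x=(\bar x,x_n)$. Fix a smooth 1-periodic function $\sigma$ with $\sigma(t)=t$ on $[0,3/4]$. For $p_1,\dots,p_{J-I}\in\{0,\dots,N_0\}^m$, define

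$$\Gamma_p(\bar x)=\sum_{i=1}^{J-I}\sum_{r=1}^m\lambda^ip_{i,r}\,T_i\,\sigma(x_r/T_i),\qquad T_i=T\lambda^{i-1}.$$

For large $N$, we have $|\nabla\Gamma_p|\le1$ and $\|\nabla^2\Gamma_p\|\le1/T$. Changing $p_{i,r}$ changes $\Gamma_p$ by at most $T\lambda^{2(i-1)}$.

With $\chi(t)=|\sin\pi t|$ and shifts $s\in[0,1)^n$, the profiles of type $0$ and of type $r\in[n]$ are

$$\rho^0(x)=\lambda\Big[T^2\chi\Big(\frac{x_n-\Gamma_p(\bar x)}T-s_n\Big)+T'^2\sum_{r=1}^m\chi\Big(\frac{x_r}{T'}-s_r\Big)\Big],$$

$$\rho^r(x)=T^2\chi\Big(\frac{x_r}T-s_n\Big).$$

Let $\mathcal R$ be the finite family in which $s_n$ is a multiple of $\lambda^{E+3}/T^2$ and the other shifts are multiples of $\lambda^{E+3}/T'^2$. Rounding arbitrary shifts to these values changes a profile by $O(\lambda^{E+3})$.

Each profile is a sum of at most $n$ terms $|F|=\max\{F,-F\}$, where $F$ and its first two derivatives are $O(1)$. Hence, for $K\ge1$, the function $\lambda^K\rho$ takes values in $[0,1]$ and $|x|^2+\lambda^K\rho(x)$ is convex.

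**Lemma 2:** For each $x\in[0,1]^n$, there is $\rho\in\mathcal R$ with $\rho(x)=O(\lambda^{E+3})$ such that $|z-x|^2+\rho(z)\ge\lambda^{E+2}/2$ for all but at most one $z\in Z$.

*Proof:* It suffices to obtain the lower bound $\lambda^{E+2}$ with unrounded shifts. Since $\chi(t)\ge2\operatorname{dist}(t,\mathbb Z)$,

$$t^2+T^2\chi(t/T)\ge\min\{2T|t|,\ T^2/4\},\tag{5}$$

and likewise for $T'$.

Suppose that some $x_r$ is farther than $\lambda^{J+2}$ from the $r$-th factor of $Z$. Choose $\rho^r$ vanishing at $x$. Then (5) gives the bound for all $z\in Z$.

Otherwise, $x$ is within $\lambda^{J+2}$ of some $z\in Z$ in every coordinate. Let $a_j\in\mathbb Z^m$ be the digit vectors of $\bar z$. Take $p_i=a_{J+1-i}$, and choose the shifts so that $\rho^0(z)=0$. As $\rho^0$ is $O(\lambda T)$-Lipschitz, $\rho^0(x)=O(\lambda^{E+3})$.

Let $z'\in Z\setminus\{z\}$ have digit vectors $a'_j$. Since $|z'-z|\ge\lambda^J$, we have $|z'-x|^2\ge\lambda|z'-z|^2$. It remains to prove

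$$|z'-z|^2+\rho^0(z')/\lambda\ge\lambda^{E+1}.\tag{6}$$

If $a_j'\ne a_j$ for some $j\le I$, then $|z'_r-z_r|\ge\lambda^I/4$ for some $r\le m$, and (5) with $T'$ gives (6). If $\bar z'=\bar z$, then $|z'_n-z_n|\ge\lambda^J$, and (5) gives (6).

In the remaining case, the first $I$ digit vectors agree and $\bar z'\neq\bar z$. Each $T_i$ is a power of $\lambda$ with exponent below $I$. Therefore $z_r/T_i$ and $z'_r/T_i$ have equal integer parts, and fractional parts in $[0,3/4]$. It follows that

$$\Gamma_p(\bar z')-\Gamma_p(\bar z)=\sum_{i=1}^{J-I}\sum_{j=I+1}^J\lambda^{i+j}p_i^T(a'_j-a_j).\tag{7}$$

The coefficient of each power of $\lambda$ is an integer of absolute value at most $mEN_0^2\le N^2/16$. By the sphere restriction, the coefficient of $\lambda^{J+1}$ is

$$\sum_{j>I}a_j^T(a'_j-a_j)=-\frac12\sum_{j>I}|a'_j-a_j|^2\ne0.$$

The terms with $i+j\le J$ lie in $\lambda^J\mathbb Z$, and those with $i+j>J+1$ total at most $\lambda^{J+1}/8$ in absolute value. Hence (7) is at distance at least $\lambda^{J+1}/2$ from $\lambda^J\mathbb Z$. Both $T$ and $z'_n-z_n$ belong to $\lambda^J\mathbb Z$. The first term of $\rho^0(z')/\lambda$ is therefore at least $T\lambda^{J+1}=\lambda^{E+1}$. ■

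### C. Encoding the Profiles in the Uncertainty

Condition a) is obtained by placing the profiles on a Cantor set, in the spirit of Whitney's example [13].

**Lemma 3:** There are $K\ge1$, depending only on $n$, and a map $\theta:\mathcal R\to[0,1]^{d-1}$ such that $\lambda^K\sup|\rho-\rho'|\le|\theta(\rho)-\theta(\rho')|^2$ for all $\rho,\rho'\in\mathcal R$.

*Proof:* A profile is described by symbols in $\{0,\dots,N-1\}$, to which we assign the following weights.

| Symbol | Weight |
|---|---|
| type | $0$ |
| $p_{i,r}$ | $2(E-J)+2(i-1)$ |
| $i$-th base-$N$ digit of $s_n$ | $2(E-J)+(i-1)/2$ |
| $i$-th base-$N$ digit of $s_r$, $r\le m$ | $2(E-I)+(i-1)/2$ |

Changing a symbol of weight $j$ changes the profile by $O(\lambda^j)$. Summing geometric series, profiles that agree in all symbols of weight below $j$ differ by $O(\lambda^j)$.

For $0\le j\le E$, the number of symbols of weight below $j$ is at most $2h(j)+O(n)$. Only $O(n)$ symbols have weight $E$ or more. The function $h$ is convex with $h(0)=0$. Thus (3) shows that, for all $j\ge0$, at most $(d-1)j+K_1$ symbols have weight below $j$, where $K_1$ depends only on $n$.

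Sort the symbols by weight and split them into blocks $\beta_1,\beta_2,\dots$ of length $d-1$, padding with zeros. Define $\theta=\sum_j(2N)^{-j}\beta_j$. If two descriptions first differ in block $j$, then

$$|\theta-\theta'|^2\ge(2N)^{-2j}/4\ge\lambda^{j+1},$$

because $j=O(E)$ and $N$ is large. The descriptions agree in all symbols of weight below $j-1-K_1$, so the profiles differ by $O(\lambda^{j-1-K_1})$. Take $K=K_1+3$. ■

### D. Proof of Theorem 1

If $d=1$, apply Lemma 1 with $\rho_i=0$, a fine net of points $v_i$, and a grid $Z$ of spacing $5\sqrt\varepsilon$. This gives $\Omega(\varepsilon^{-n/2})$.

For $d\ge2$, take $E$ even, $I=\lfloor\alpha E\rfloor$ and $J=\lfloor\beta E\rfloor$, where

$$(\alpha,\beta)=\begin{cases}\big(\frac12,\ \frac12+\frac{d-1}{n+3}\big),& d\le\frac{n+5}2,\\[2pt] \big(\frac12+\frac{2d-n-5}{6(n-1)},\ 1\big),&\frac{n+5}2<d<2n+1,\\[2pt] (1,1),& d\ge2n+1.\end{cases}$$

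In each case (3) holds and $((n-1)\alpha+(n+1)\beta)/2=\mu^-$.

For each $x\in[0,1]^n$, form the triple $(\lambda^K\rho,\,x,\,\theta(\rho))$, with $\rho$ from Lemma 2. By Lemmas 2 and 3, these triples satisfy a)–c) at the tolerance $\varepsilon_N=\lambda^{K+E+2}/12$. By compactness, finitely many of them suffice for b).

By (4), $\log|Z|/\log(1/\varepsilon_N)\ge\mu^--O(1/E)$. Fix $E$ large in terms of $\eta$. Given a small $\varepsilon$, take the largest $N$ for which $\varepsilon_N$, after the rescaling in Lemma 1, is at least $\varepsilon$. Since $\varepsilon_{N+1}/\varepsilon_N\to1$, Lemma 1 gives the bound on certificates.

Finally, $f=0$ and $-M\le v^*-1$, so the cuts present when Algorithm 1 stops form an $\varepsilon$-certificate. ■

## V. CONCLUSIONS

Under affine decision dependence and Assumption 1, we have determined the worst-case iteration exponent of the modified Benders decomposition when $d\le(n+5)/2$, $n\le2$, or $d\ge2n+1$. In these ranges, no selection of dual cuts improves the exponent. Primal cuts do improve it when $d$ is small relative to $n$.

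For $n\ge3$ and $(n+5)/2<d\le2n$, our bounds do not meet. The results count iterations rather than running time, and the number of constraints in the hard instances grows as $\varepsilon$ decreases. Upper bounds with feasibility cuts or nonlinear dependence are not addressed.

## APPENDIX

The proof of Theorem 2 rests on the following lemma.

**Lemma 4:** Let $\eta>0$ and $0<\delta\le1$. Suppose that $x_1,\dots,x_P\in[0,1]^n$ and unit vectors $\nu_1,\dots,\nu_P$ satisfy $|\nu_j^T(x_k-x_j)|\ge\delta$ for all $j<k$. Then $P=O(\delta^{-(n+1)/2-\eta})$.

For $n=2$, with the hypothesis imposed on all $j\ne k$, this is [9, Theorem 1.1]. We need the ordered form because a cut constrains only later iterates. The cells and the comparison of coarse and fine incidences below follow [9]. We add medians to handle the order and a random walk to select the scales.

*Proof of Lemma 4:* The points are $\delta$-separated, so $P=O(\delta^{-n})$. We may therefore assume that $n\ge2$ and that $\delta$ is small.

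Keep at least a $1/n$ fraction of the indices and permute coordinates so that the last coordinate of every $\nu_j$ is largest in absolute value. Writing $x_j=(y_j,t_j)$, we obtain slopes $p_j\in[-1,1]^m$ such that

$$e(j,k):=t_k-t_j-p_j^T(y_k-y_j)\quad\text{satisfies}\quad|e(j,k)|\ge\delta\quad(j<k).$$

Fix integers $L>r\ge1$, to be chosen later, and let $\Lambda=\lceil(5n/\delta)^{1/L}\rceil$. We write $F\lesssim F'$ if $F\le\Lambda^KF'$ for a constant $K$ depending *only on $n$*, provided that $\Lambda$ is large in terms of $n,r,L$. This absorbs all factors $(\log P)^{O(L^2)}$.

*Step 1 (Cells):* Let $a,b\ge0$ be integers with $a+b\le L$. Two indices lie in the same *$(a,b)$-cell* if:

- their $y$'s lie in one grid cube of side $\Lambda^{-a}$;
- their $p$'s lie in one grid cube of side $\Lambda^{-b}$, with lower corner $\bar p$;
- their values $t-\bar p^Ty$ lie in one grid interval of length $\Lambda^{-a-b}$.

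Within a cell, $|e(j,k)|\le n\Lambda^{-a-b}$, so cells with $a+b=L$ are singletons. The $(a+s,b)$-cells refine the $(a,b)$-cells. Each $(a,b)$-cell meets $\lesssim1$ cells of type $(a+1,b)$ or $(a,b+1)$, and there are $O(1)$ cells of type $(0,0)$. A *sector* of an $(a,b)$-cell consists of its indices whose slopes lie in one grid cube of side $\Lambda^{-b-r}$.

Cells and sectors form $k_0=O(L^2)$ partitions, which we make nearly uniform. Label each index by the dyadic sizes of its $k_0$ classes, and keep the $P'$ indices with the most frequent label $(s_1,\dots,s_{k_0})$. They meet at most $P/s_i$ classes of partition $i$. Repeatedly delete any class of any partition $i$ with fewer than $s_iP'/(2k_0P)$ remaining members. At most $P'/2$ indices are deleted. Thus $\gtrsim P$ indices remain, and in each partition the nonempty classes have sizes within a factor $\Lambda$ of one another.

For the remaining indices, let $P(a,b)$ be the largest size of an $(a,b)$-cell and $D(a,b)$ the largest number of sectors in one. Then $1\le D(a+r,b)\le D(a,b)\le\Lambda^{mr}$.

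Call $(a,b)$ *good* if $a+b+r\le L$ and $D(a+r,b)\ge D(a,b)/\Lambda$, and *bad* otherwise. For fixed $b$, the last inequality fails at most $mr$ times in each residue class of $a$ modulo $r$. Hence there are at most $nr^2$ bad pairs for each $b$.

*Step 2 (Coarse Incidences):* Fix a good pair $(a,b)$ and a cell of size $P_0=P(a,b)$. Put $L'=L-a-b$. Translate and rescale $y$, $p$ and $t-\bar p^Ty$ to unit cubes, and call the new coordinates $y,p,t$ again. This multiplies $e$ by $\Lambda^{a+b}$. With $c_j=t_j-p_j^Ty_j$,

$$e(j,k)=t_k-c_j-p_j^Ty_k,\qquad |e(j,k)|\ge5n\Lambda^{-L'}\quad(j<k).$$

Take a smooth even function $\omega\ge0$, equal to 1 on $[-2n,2n]$ and supported in $[-4n,4n]$. Summing over the cell, define

$$I_s=\Lambda^s\sum_{j\le k}\omega(\Lambda^se(j,k)).$$

Then $I_{L'}=\Lambda^{L'}P_0$. We claim that

$$I_r\gtrsim P_0^2.\tag{8}$$

The $(a+r,b)$-cells inside our cell, called subcells, correspond to cubes of side $\Lambda^{-r}$ in $(y,t)$. Each has size $\gtrsim P_1:=P(a+r,b)$. Let $\operatorname{med}(j)$ be the median index of the subcell of $j$. At least $P_0/2$ indices satisfy $j\le\operatorname{med}(j)$.

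Group these indices by their sector and by $\lfloor\Lambda^rc_j\rfloor$. There are $O(\Lambda^rD(a,b))$ groups. By the Cauchy–Schwarz inequality and symmetry, $\Omega(P_0^2\Lambda^{-r}/D(a,b))$ ordered pairs $(j,j')$ lie in a common group and satisfy $\operatorname{med}(j)\le\operatorname{med}(j')$.

For fixed $j$, the partners $j'$ in a given subcell lie in one of its sectors, so they number $\lesssim P_1/D(a+r,b)$. Since $(a,b)$ is good, we obtain $\gtrsim P_0^2\Lambda^{-r}/P_1$ distinct pairs ($j$, subcell of $j'$).

For each such pair, $\gtrsim P_1$ indices $k$ of the subcell satisfy $k\ge\operatorname{med}(j')\ge j$. Comparison with $e(j',j')=0$ gives $|e(j,k)|\le2n\Lambda^{-r}$. This proves (8).

*Step 3 (Comparison of Scales):* For $0\le s\le L'$, put

$$B_s=P_0\,\Lambda^{(n+1)s/2}\sqrt{P(a+s,b)\,P(a,b+s)}.$$

For $s>L'$, put $B_s=\Lambda^{(n+1)(s-L')/2}B_{L'}$. Let

$$\Sigma(\xi)=\sum_{j\le k}\exp(\mathrm i\xi e(j,k)),\qquad A_0=[-1,1],\qquad A_s=\{\Lambda^{s-1}<|\xi|\le\Lambda^s\}.$$

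We show that

$$\int_{A_s}|\Sigma(\xi)|\,d\xi\lesssim B_s.\tag{9}$$

The case $s=0$ is trivial, so let $s\ge1$ and $R=\Lambda^s$. For $s\le L'$, a ball of radius $1/R$ contains $O(P(a+s,b))$ of the points $(y_k,t_k)$. It also contains $O(P(a,b+s))$ of the points $(p_j,c_j)$. Indeed, $t_j-\bar p^Ty_j=c_j+O(1/R)$ when $\bar p$ is the corner of the $1/R$-cube containing $p_j$, so these indices occupy $O(1)$ cells of type $(a,b+s)$. For $s>L'$ both counts are $O(1)$, and both cell sizes below are read as 1.

We use the standard large-sieve estimate (cf. [14]). If every ball of radius $1/R$ contains at most $\kappa$ of the points $q_1,\dots,q_l\in\mathbb R^n$, and $|\beta_j|\le1$, then on any cube of side $R$,

$$\int\Big|\sum_j\beta_j\exp(\mathrm i\zeta^Tq_j)\Big|^2d\zeta=O(R^nl\kappa).\tag{10}$$

It follows by majorizing the indicator of the cube by a nonnegative function with Fourier support in $R^{-1}\mathbb B_n$ and expanding the square.

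By repeated halving, the set $\{j\le k\}$ splits into $O(1+\log P_0)$ layers, one of which is the diagonal. Each layer is a disjoint union of products $\mathcal J\times\mathcal K$ with $\sum\sqrt{|\mathcal J||\mathcal K|}\le P_0$. Consider one product.

Fix a real Schwartz function $\psi$ on $\mathbb R^m$, with $\psi\ge1$ on $[0,1]^m$ and Fourier support in $\mathbb B_m$. Write

$$\psi(p)\sum_{k\in\mathcal K}\exp(\mathrm i\xi(t_k-p^Ty_k))=\int F_1(\xi,v)\exp(-\mathrm iv^Tp)\,dv.$$

For $\xi\in A_s$, the function $F_1(\xi,\cdot)$ is supported in $|v|\le nR$. The contribution of $\mathcal J\times\mathcal K$ to $\Sigma(\xi)$ is $\int F_1F_2\,dv$, where

$$F_2(\xi,v)=\sum_{j\in\mathcal J}\psi(p_j)^{-1}\exp(-\mathrm i(\xi c_j+v^Tp_j)).$$

By (10), the integral of $|F_2|^2$ over $\xi\in A_s$, $|v|\le nR$ is $O(R^n|\mathcal J|P(a,b+s))$. Plancherel's theorem and the substitution $v=\xi p$ give

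$$\int_{A_s}\!\int|F_1|^2\lesssim\int_{A_s}\!\int|\xi|^{-m}\psi(v/\xi)^2\Big|\sum_{k\in\mathcal K}\exp(\mathrm i(\xi t_k-v^Ty_k))\Big|^2dv\,d\xi\lesssim R\,|\mathcal K|\,P(a+s,b).$$

In the last step we used $\psi(v/\xi)^2=O((1+|v|/R)^{-2m})$ and summed (10) over cubes of side $R$. The Cauchy–Schwarz inequality and summation over the products prove (9).

By Fourier inversion,

$$2\pi(I_r-I_{L'})=\int\big(\hat\omega(\Lambda^{-r}\xi)-\hat\omega(\Lambda^{-L'}\xi)\big)\Sigma(\xi)\,d\xi.$$

On $A_s$, the multiplier is $O(\Lambda^{-(r-s)_+})$, and for $s>L'$ its modulus is $\lesssim\Lambda^{-(n+1)(s-L')}$. Since $I_{L'}\le B_{L'}$, (8) and (9) yield

$$P_0^2\lesssim\max_{0\le s\le L'}\Lambda^{-(r-s)_+}B_s.\tag{11}$$

*Step 4 (Random Walk):* Let $g(a,b)=\log_\Lambda P(a,b)+(n+1)(a+b)/2$. By (11), each good pair has an integer $s\in[0,L-a-b]$ with

$$g(a,b)\le\tfrac12\big(g(a+s,b)+g(a,b+s)\big)+K-(r-s)_+,\tag{12}$$

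where $K$ depends only on $n$. Take $r>2K$. Then $s\ge1$, and the error term $K-(r-s)_+$ is at most $2Ks/r$. At a bad pair with $a+b<L$, take $s=1$. By Step 1, (12) then holds with error term $K$, if $K$ was chosen large enough.

Start at $(0,0)$ and move from $(a,b)$ to $(a+s,b)$ or $(a,b+s)$ with equal probability, until $a+b=L$. The step lengths sum to $L$, and $g=(n+1)L/2$ at the end. Let $q(a,b)$ be the probability of visiting a nonterminal pair. Taking expectations and applying the Cauchy–Schwarz inequality to the at most $nr^2L$ nonterminal bad pairs gives

$$g(0,0)\le\frac{n+1}2L+\frac{2KL}r+K\Big(nr^2L\sum q(a,b)^2\Big)^{1/2}.\tag{13}$$

The sum is the expected number of nonterminal pairs visited by both of two independent walks. Run the two together, always advancing the one with smaller $a+b$, and the first in a tie. If both visit a pair, they occupy it simultaneously.

Let $\Delta$ be the difference of their values of $a-b$. Each move changes $\Delta$ by $\pm s$ with equal probability. For $0<\kappa<1$,

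$$\tfrac12\big(|\Delta+s|^{1-\kappa}+|\Delta-s|^{1-\kappa}\big)-|\Delta|^{1-\kappa}\ge(2^{-\kappa}-1)s^{1-\kappa}\ge-\kappa s,$$

because the left side decreases in $|\Delta|$ up to $|\Delta|=s$ and increases afterwards. At $\Delta=0$, it is at least 1. Since $|\Delta|\le2L$ and the steps of the two walks sum to $2L$,

$$\sum q(a,b)^2\le(2L)^{1-\kappa}+2\kappa L.$$

Choose $r$ large, then $\kappa$ small, then $L$ large, in terms of $n$ and $\eta$. Then (13) and $P\lesssim\Lambda^{g(0,0)}$ give $P\le\Lambda^{((n+1)/2+\eta)L}$. Since $\Lambda^L\le2^L\cdot5n/\delta$, the lemma follows. ■

*Proof of Theorem 2:* Consider any finite set of nonterminal iterations $k\ge2$.

*Step 1 (Classes of Iterations):* Put $z_k=(x_k,w_k)$. The function $\ell_{u_k}$ supports $Q$ at $z_k$. Adding a subgradient of $f$ at $x_k$ to its gradient gives a subgradient $\zeta_k=(a_k,\xi_k)$ of $f+Q$ at $z_k$, with $|\zeta_k|\le2$. Define $D_j(z)=\zeta_j^T(z_j-z)$. Convexity and the master problem give, respectively,

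$$D_j(z_k)\ge UB_j-UB_k\quad\forall j,k,$$

$$D_j(x_k,w)\ge UB_j-LB_k\quad\forall j<k,\ w\in W(x_k).$$

Taking $j=1$ shows that the gaps $UB_k-LB_k$ lie between $\varepsilon$ and $O(1)$.

Split the iterations dyadically so that, within a class, the gaps lie in $[10\tau,20\tau)$, where $\varepsilon/20\le\tau=O(1)$. Then $v^*\le UB_k<v^*+20\tau$. Split further so that the values $UB_k$ differ by at most $\tau$, and so that $\max\{|\xi_k|,\tau\}\in[\sigma,2\sigma)$ for one $\sigma\in\{\tau,2\tau,4\tau,\dots\}$. This gives $O(\log^2(2/\varepsilon))$ classes. Within one class,

$$D_j(z_k)\ge-\tau\quad\forall j,k,\qquad D_j(x_k,w)\ge9\tau\quad\forall j<k,\ w\in W(x_k).\tag{14}$$

*Step 2 (Separating Slopes):* The graph of $W$ is convex. Hence $V_j(x)=\min_{w\in W(x)}D_j(x,w)$ is convex and $O(1)$ in absolute value on $X^+$. Its subgradients on $[0,1]^n$ therefore have norm at most some $K=O(1)$. Define the compact convex set

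$$\mathcal G_j=\{v\in K\mathbb B_n:\ v^T(x_i-x_j)\le D_j(z_i)+2\tau\ \text{ for all } i\text{ in the class}\}.$$

It contains $0$. We claim that

$$\text{for } j<k,\text{ some }v\in\mathcal G_j\text{ satisfies }v^T(x_k-x_j)=\tau.\tag{15}$$

Take $v_0\in\partial V_j(x_k)$. Since $V_j(x_j)\le0$ and $V_j(x_k)\ge9\tau$, we have $\Delta:=v_0^T(x_k-x_j)\ge9\tau$. Moreover,

$$D_j(z_i)\ge V_j(x_i)\ge v_0^T(x_i-x_j)-\Delta.$$

Average this inequality, with weight $\tau/\Delta$, and $D_j(z_i)\ge-\tau$, with the remaining weight. This shows that $v=\tau v_0/\Delta\in\mathcal G_j$, and proves (15).

*Step 3 (Packing):* We add normals to points, as in [8], [15], to prove

$$\sum_j\operatorname{vol}(\mathcal G_j+\sqrt\tau\,\mathbb B_n)=O(\tau^{-(d-1)/2}).\tag{16}$$

For $v\in\mathcal G_j$,

$$(\zeta_j+(v/2,0))^T(z_j-z_k)\ge D_j(z_k)/2-\tau.$$

By (14), this is at least $7\tau/2$ if $j<k$, and at least $-3\tau/2$ if $j>k$. Let

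$$\mathcal N_j=\{t(\zeta_j+(v/2,0)):\ 1\le t\le2,\ v\in\mathcal G_j\}.$$

Then $(\zeta-\zeta')^T(z_j-z_k)\ge\tau/2$ for all $\zeta\in\mathcal N_j$ and $\zeta'\in\mathcal N_k$ with $j\ne k$.

Let $\Phi(x,w)=(x,\sqrt\sigma w)$. By the inequality $|q+q'|^2\ge4q^Tq'$, the sets $\Phi z_j+\Phi^{-1}\mathcal N_j$ are at mutual distance at least $\sqrt{2\tau}$. Their enlargements by $\frac14\sqrt\tau(\mathbb B_n\times\mathbb B_d)$ are thus disjoint. They all lie in a box of volume $O(\sigma^{d/2})$.

The projection of an enlarged set onto $\mathbb R^d$ has volume $\Omega(\sqrt\sigma\,\tau^{(d-1)/2})$, since either $|\xi_j|\ge\sigma$ or $\sigma=\tau$. Each nonempty fiber contains a translate of $\frac14(\mathcal G_j+\sqrt\tau\mathbb B_n)$. Fubini's theorem and $\sigma=O(1)$ give (16).

*Step 4 (Counting):* Let $\nu_j$ be the direction of a longest vector of $\mathcal G_j$, chosen arbitrarily if $\mathcal G_j=\{0\}$. Let $R_1$ be the length of that vector and $R_2$ the largest distance from a point of $\mathcal G_j$ to the line $\mathbb R\nu_j$. Raise either number to $\sqrt\tau$ if it is smaller, and round both up to powers of two. Then $\sqrt\tau\le R_2\le R_1=O(1)$. An inscribed simplex gives

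$$\operatorname{vol}(\mathcal G_j+\sqrt\tau\mathbb B_n)=\Omega(R_1R_2\tau^{(n-2)/2}),\tag{17}$$

and this also holds for $n=1$.

Split the class into $O(\log^2(2/\varepsilon))$ subclasses with common $R_1,R_2$. In a subclass, (15) implies

$$\tau\le R_1|\nu_j^T(x_k-x_j)|+R_2|x_k-x_j|\qquad(j<k).$$

Cover $[0,1]^n$ by $O((R_2/\tau)^n)$ cubes of diameter $\tau/(2R_2)$. Within one cube, $|\nu_j^T(x_k-x_j)|\ge\tau/(2R_1)$. After rescaling the cube, Lemma 4 applies with $\delta=R_2/R_1$.

Write the size of the subclass as $\tau^{-n/2}Y$, and put $t_i=R_i/\sqrt\tau$. Then (16)–(17) and Lemma 4 give, respectively,

$$Y\,t_1t_2=O(\tau^{-(d-1)/2}),\qquad Y=O\big(\tau^{-\eta/2}\,t_1^{(n+1)/2}t_2^{(n-1)/2}\big).\tag{18}$$

Since $1\le t_2\le t_1=O(\tau^{-1/2})$, the product $t_1^{(n+1)/2}t_2^{(n-1)/2}$ is at most a constant times each of

$$(t_1t_2)^{(n+1)/2},\qquad(t_1t_2)^{(n-1)/2}\tau^{-1/2},\qquad\tau^{-n/2}.$$

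Eliminating $t_1t_2$ from (18) gives $Y=O(\tau^{-\gamma-\eta/2})$ for each of

$$\gamma=\frac{(n+1)(d-1)}{2(n+3)},\qquad\gamma=\frac{(n-1)(d-1)+2}{2(n+1)},\qquad\gamma=\frac n2.$$

Hence every subclass has $O(\varepsilon^{-\mu^+-\eta/2})$ elements. There are $O(\log^4(2/\varepsilon))$ subclasses, which proves the theorem. ■

## REFERENCES

[1] Y. Zhang, F. Liu, Y. Su, Y. Chen, Z. Wang, and J. P. S. Catalão, "Two-stage robust optimization under decision dependent uncertainty," *IEEE/CAA J. Autom. Sinica*, vol. 9, no. 7, pp. 1295–1306, 2022.

[2] B. Zeng and W. Wang, "Two-stage robust optimization with decision dependent uncertainty," arXiv:2203.16484, 2022.

[3] O. Nohadani and K. Sharma, "Optimization under decision-dependent uncertainty," *SIAM J. Optim.*, vol. 28, no. 2, pp. 1773–1795, 2018.

[4] M. Poss, J. Kurtz, M. Goerigk, and D. Henke, "The complexity landscape of robust (integer) linear programming," arXiv:2608.21574, 2026.

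[5] A. Mutapcic and S. Boyd, "Cutting-set methods for robust convex optimization with pessimizing oracles," *Optim. Methods Softw.*, vol. 24, no. 3, pp. 381–406, 2009.

[6] G. Lan, "Complexity of stochastic dual dynamic programming," arXiv:1912.07702, 2019.

[7] F. M. Pirani, "DC decompositions and cutting-plane approximation: Geometry and complexity," arXiv:2609.28319, 2026.

[8] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, pp. 227–236, 1974.

[9] A. Cohen, C. Pohoata, and D. Zakharov, "Lower bounds for incidences," arXiv:2409.07658, 2024.

[10] C. Pohoata, "The sharp exponent for the minimal distance problem," arXiv:2607.20422, 2026.

[11] T. L. Magnanti and R. T. Wong, "Accelerating Benders decomposition: Algorithmic enhancement and model selection criteria," *Oper. Res.*, vol. 29, no. 3, pp. 464–484, 1981.

[12] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, vol. 32, pp. 331–332, 1946.

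[13] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, vol. 1, pp. 514–517, 1935.

[14] E. Bombieri and H. Iwaniec, "On the order of $\zeta(1/2+it)$," *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, vol. 13, pp. 449–472, 1986.

[15] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, pp. 341–346, 1962.
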